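\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}

\title{Exclusion sets for symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Li, Liu and Li (arXiv:1706.00944) tightened the Ger\v{s}gorin set and a Brauer-type set of a tensor by deleting exclusion sets. We show that these deletions remove no point when the tensor is symmetric of order $m\geq3$. For such a tensor, no theorem that holds for all complex tensors and uses only the diagonal entries and the moduli of the other entries can remove a point of the minimal Ger\v{s}gorin set. By using the symmetry, we construct explicit eigenvalue-free subsets of the minimal Ger\v{s}gorin set, indexed by systems of paths and cycles. For systems of cycles, the constant $2$ in the known exclusion disks is replaced by an explicit constant $m+\rho_m$, which is best possible for every $m\geq3$ and every even dimension. A sufficient condition for a nonzero determinant follows. Finally, for the symmetric cycle tensors with unit entries and fixed order $m\geq3$, the closure of the union of the spectra over all dimensions is the bifurcation locus of a family of rational maps, and has Hausdorff dimension two.
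\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $n\geq2$ and $N=\{1,\ldots,n\}$, and let $\C^{[m,n]}$ be the set of complex tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Throughout, we write
\[d=m-1.\]
A real or complex tensor is \emph{symmetric} if its entries do not change when their indices are permuted. Following Qi \cite{Qi} (see also Lim \cite{Lim}), $\lambda\in\C$ is an \emph{eigenvalue} of $\A$ if some nonzero $x\in\C^n$ satisfies
\begin{equation}\label{eig}
(\A x^{d})_i:=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{d},\qquad i\in N.
\end{equation}
The set $\sigma(\A)$ of eigenvalues is finite, and it contains $0$ exactly when the determinant $\det(\A)$, the resultant of the system $\A x^d=0$, vanishes \cite{Hu,Qi}. Row $i$ of $\A$ consists of the entries with first index $i$. The sum of their moduli, with $a_{i\cdots i}$ left out, is denoted by $r_i=r_i(\A)$.

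The localization of $\sigma(\A)$ began with Qi's Ger\v{s}gorin set, stated for real symmetric tensors \cite{Qi}. Its refinements include the Brauer-type set of Li, Li and Kong \cite{LLK} and the minimal Ger\v{s}gorin set of Li and Li \cite{LL}. Extending an idea of Melman for matrices \cite{Me}, Li, Li, Liu and Li \cite{LLLL} deleted \emph{exclusion sets} from the pieces of the first two sets. Their basic exclusion set is the disk
\begin{equation}\label{old}
|z-a_{j\cdots j}|<2|a_{ji\cdots i}|-r_j .
\end{equation}
Exclusion sets of $S$-type have since been given for tensors \cite{ZZW} and for matrices \cite{CMP}. For matrices, everything that can be excluded from the diagonal entries and the moduli of the other entries was described by Levinger and Varga \cite{LV}; see also Camion and Hoffman \cite{CH}.

In this paper we ask what can be excluded for symmetric tensors, the class with which the subject started. Section~\ref{s2} shows that for $m\geq3$ the sets of \cite{LLLL} exclude nothing, and that the obstruction applies to every theorem on general tensors that is based on the diagonal entries and the moduli. The main result, Theorem~\ref{main} in Section~\ref{s3}, passes this obstruction by using the symmetry. It needs only the numbers $a_{i\cdots i}$, $|a_{ji\cdots i}|$ and $r_i$ that occur in (\ref{old}). A special case is the following. If $\A$ is symmetric of order $m\geq3$, $\pi$ is a permutation of $N$ without fixed points, and $b=\min_i|a_{\pi(i)i\cdots i}|$, then no eigenvalue $z$ satisfies
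\[
|z-a_{j\cdots j}|<(m+\rho_m)\,b-r_j\qquad\text{for all }j\in N .
\]
Here $\rho_3=\sqrt{2\sqrt3-3}$, $\rho_4=\sqrt2$ and $\rho_m=m-1-\ln(2m)+o(1)$. In Section~\ref{s4} we prove that $\rho_m$ cannot be increased when $n$ is even, and we relate the spectra of cycle tensors to complex dynamics.

\section{The known exclusion sets in the symmetric case}\label{s2}

We first recall the results of \cite{LLLL}. For $i\neq j$ put $r_i^j=r_i-|a_{ij\cdots j}|$ and
\begin{align*}
\Gamma_i&=\{z\in\C:|z-a_{i\cdots i}|\leq r_i\},\\
\Delta_{ij}&=\{z\in\C:|z-a_{j\cdots j}|<2|a_{ji\cdots i}|-r_j\},\\
\K_{ij}&=\{z\in\C:(|z-a_{i\cdots i}|-r_i^j)|z-a_{j\cdots j}|\leq|a_{ij\cdots j}|r_j\},\\
\Lambda_{ij}&=\{z\in\C:(|z-a_{i\cdots i}|+r_i^j)|z-a_{j\cdots j}|<|a_{ij\cdots j}|(2|a_{ji\cdots i}|-r_j)\}.
\end{align*}
The Ger\v{s}gorin set is $\Gamma(\A)=\bigcup_i\Gamma_i$, and the Brauer-type set is $\K(\A)=\bigcup_{i\neq j}\K_{ij}$.

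\begin{thm}[\cite{LLLL}]\label{known}
For every $\A\in\C^{[m,n]}$, the spectrum $\sigma(\A)$ lies in both of the sets
\[
\Omega(\A)=\bigcup_{i}\Big(\Gamma_i\setminus\bigcup_{k\neq i}\Delta_{ik}\Big)\subseteq\Gamma(\A),\qquad
\Theta(\A)=\bigcup_{i\neq j}\Big(\K_{ij}\setminus\bigcup_{k\neq i}\Lambda_{ik}\Big)\subseteq\K(\A).
\]
\end{thm}

For symmetric matrices the gain can be large. If $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, then $\Gamma(A)$ is the unit disk and $\Omega(A)$ is the unit circle. In higher order the gain disappears. For a symmetric tensor and $i\neq j$, write
\[w_{ij}=|a_{i\cdots ij}|=|a_{ji\cdots i}|.\]
The entry $a_{i\cdots ij}$ occurs $d$ times in row $i$ and once in row $j$.

\begin{thm}\label{vac}
Let $\A\in\C^{[m,n]}$ be symmetric with $m\geq3$. Then $\Omega(\A)=\Gamma(\A)$ and $\Theta(\A)=\K(\A)$.
\end{thm}

\begin{proof}
Let $i\neq j$ and $k\neq j$, where $k=i$ is allowed. Since $d\geq2$, the $d$ positions of $a_{j\cdots jk}$ in row $j$ differ from the position $(j,i,\ldots,i)$. Hence $r_j\geq w_{ij}+dw_{jk}$, and
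\begin{equation}\label{desc}
2w_{ij}>r_j\quad\Longrightarrow\quad w_{jk}<w_{ij}\ \text{ for all }k\neq j .
\end{equation}

Let $z\in\Gamma(\A)$. If $z$ lies in no $\Delta_{ij}$, then $z\in\Omega(\A)$. Otherwise, among the pairs with $z\in\Delta_{ij}$, choose one for which $w_{ij}$ is smallest. Then $2w_{ij}>r_j$, so by (\ref{desc}) the point $z$ lies in no $\Delta_{jk}$. Also $|z-a_{j\cdots j}|<2w_{ij}-r_j\leq r_j$, so $z\in\Gamma_j$. Thus $z\in\Omega(\A)$.

Let $z\in\K(\A)$. In the same way, we may assume that $z\in\Lambda_{ij}$ with $w_{ij}$ smallest. Again $2w_{ij}>r_j$, so $z$ lies in no $\Lambda_{jk}$. Moreover,
\[
(|z-a_{j\cdots j}|-r_j^i)|z-a_{i\cdots i}|\leq|z-a_{j\cdots j}||z-a_{i\cdots i}|<w_{ji}(2w_{ij}-r_j)\leq r_iw_{ij},
\]
so $z\in\K_{ji}$. Thus $z\in\Theta(\A)$.
\end{proof}

This failure is not caused by the particular choice of $\Delta_{ij}$ and $\Lambda_{ij}$. The \emph{minimal Ger\v{s}gorin set} $\Gamma^R(\A)$ is defined in \cite{LL} as follows: $z\notin\Gamma^R(\A)$ if and only if some entrywise positive vector $x$ satisfies
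\begin{equation}\label{mgs}
|z-a_{i\cdots i}|x_i^d>\sum_{(i_2,\ldots,i_m)\neq(i,\ldots,i)}|a_{ii_2\cdots i_m}|x_{i_2}\cdots x_{i_m},\qquad i\in N.
\end{equation}
Call a tensor, symmetric or not, \emph{equimodular} with $\A$ if it has the same diagonal entries as $\A$ and its other entries have the same moduli as those of $\A$. By \cite[Theorem 3.1]{LL}, the eigenvalues of these tensors lie in $\Gamma^R(\A)$ and cover its boundary. For matrices they may leave holes, which come from permutations \cite{CH,LV}. We show that in higher order symmetry rules out every permutation except the identity.

\begin{thm}\label{nogo}
Let $\A\in\C^{[m,n]}$ be symmetric with $m\geq3$. Then every point of $\Gamma^R(\A)$ is an eigenvalue of a tensor equimodular with $\A$.
\end{thm}

\begin{proof}
Suppose that $z$ is an eigenvalue of no such tensor. Let $b_{i\cdots i}=|z-a_{i\cdots i}|$, and let $b_{i_1\cdots i_m}=|a_{i_1\cdots i_m}|$ off the diagonal. For $x$ in the simplex $S=\{x\geq0:\sum_ix_i=1\}$, call a term $b_{ji_2\cdots i_m}x_{i_2}\cdots x_{i_m}$ \emph{dominant} if it exceeds the sum of the other terms of row $j$. A dominant term is positive, and a row has at most one. It has $i_2=\cdots=i_m$, because otherwise a permutation of these indices gives a second term of the same size.

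Every $x\in S$ has a dominant term in some row. Indeed, if none of several nonnegative numbers exceeds the sum of the others, then they can be multiplied by numbers of modulus one so that their sum is zero. Suppose this is possible in each row $j$. After a common rotation within the row, the diagonal term becomes $(a_{j\cdots j}-z)x_j^d$. Then $z$ is an eigenvalue of an equimodular tensor, contrary to our assumption.

Let $U_i$ be the set of $x\in S$ for which $b_{ji\cdots i}x_i^d$ is dominant in row $j$ for some $j$. These relatively open sets cover $S$, so there are closed sets $F_i\subseteq U_i$ that cover $S$. Since $x_i>0$ on $F_i$, each face $\{x\in S:x_i=0\text{ for }i\notin I\}$ is covered by the sets $F_i$ with $i\in I$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, closed sets with this property have a common point $x$. Then $x>0$, and there is a permutation $\pi$ such that $b_{\pi(i)i\cdots i}x_i^d$ is dominant in row $\pi(i)$ for each $i$.

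Suppose that $j=\pi(i)\neq i$, and put $k=\pi(j)\neq j$. Row $j$ also has a term $w_{jk}x_j^{d-1}x_k$, at a different position because $d\geq2$. Hence $w_{ij}x_i^dx_j>w_{jk}x_j^dx_k$. These strict inequalities cannot hold all the way around a cycle of $\pi$. So $\pi$ is the identity, (\ref{mgs}) holds, and $z\notin\Gamma^R(\A)$.
\end{proof}

\begin{rmk}\label{barrier}
Consider any inclusion set that is valid for all of $\C^{[m,n]}$ and depends only on the diagonal entries and the moduli of the other entries. By Theorem~\ref{nogo}, it contains $\Gamma^R(\A)$ whenever $\A$ is symmetric and $m\geq3$.
\end{rmk}

\section{Exclusion sets in the minimal Ger\v{s}gorin set for symmetric tensors}\label{s3}

From now on $m\geq3$. The new sets use the fact that the $d$ copies of $a_{i\cdots ij}$ in row $i$ are equal, so that they cannot cancel one another. We record the monomial $x_i^dx_j$ by an arc $i\to j$. This notation comes from the classification of nondegenerate polynomials by Kreuzer and Skarke \cite{KS}; the paths and cycles below correspond to the chain and loop polynomials of that theory.

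\begin{definition}
A \emph{path--cycle system} $D$ for a symmetric tensor $\A$ is a digraph on $N$, with no arcs $i\to i$, in which each vertex has at most one successor and at most one predecessor, and each arc $i\to j$ has a weight $\gamma_{ij}$ with $0<\gamma_{ij}\leq w_{ij}$. Cycles of length two are allowed. Let $\alpha_i$ and $\beta_i$ be the weights of the arcs entering and leaving $i$, a missing arc having weight $0$, and put
\[s_i=r_i-\alpha_i-d\beta_i\geq0 .\]
For $\tau>0$, let $E_{D,\tau}(\A)$ be the set of $z\in\C$ that satisfy the following conditions for every $i\in N$. If $i$ has a successor, then
\[
|z-a_{i\cdots i}|<d\tau\beta_i-\tau^d\alpha_i-s_i\quad\text{and}\quad
|z-a_{i\cdots i}|<\tau^{-d}\alpha_i-d\tau^{-1}\beta_i-s_i .
\]
If $i$ has no successor, then
\[
|z-a_{i\cdots i}|>\tau^d\alpha_i+s_i\quad\text{and}\quad
|z-a_{i\cdots i}|<\tau^{-d}\alpha_i-s_i .
\]
In both cases the second inequality is omitted if $i$ has no predecessor.
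\end{definition}

Thus $E_{D,\tau}(\A)$ is an intersection of $n$ sets, each of which is an open disk, an open annulus (both possibly empty), or the exterior of a Ger\v{s}gorin disk. If $D$ has no arcs, it is the complement of $\Gamma(\A)$.

\begin{thm}\label{main}
Let $\A\in\C^{[m,n]}$ be symmetric with $m\geq3$. Then
\[
\sigma(\A)\subseteq\Upsilon(\A)=\Gamma^R(\A)\setminus\bigcup_{D,\tau}E_{D,\tau}(\A),
\]
where $D$ runs over the path--cycle systems for $\A$ and $0<\tau\leq5^{-1/d}$. Furthermore, $E_{D,\tau}(\A)\subseteq\Gamma^R(\A)$ whenever $D$ has an arc.
\end{thm}

By the last assertion, when $D$ has an arc, every point of $E_{D,\tau}(\A)$ belongs to all the inclusion sets described in Remark~\ref{barrier}.

The proof of Theorem~\ref{known} works with the largest components of an eigenvector. We shall instead add up all the rows of (\ref{eig}), with multipliers that depend on the eigenvector. Two lemmas are needed. Define
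\[
h(p)=\begin{cases}e^{p-1},&0\leq p\leq m,\\ e^{d}(p/m)^m,&p\geq m.\end{cases}
\]
For multipliers at most $m$, the first lemma is a form of the classical log-sum inequality.

\begin{lem}\label{L1}
For all nonnegative $p_1,\ldots,p_m$ and $\xi_1,\ldots,\xi_m$,
\begin{equation}\label{amgm}
(p_1+\cdots+p_m)\,\xi_1\cdots\xi_m\leq\sum_{l=1}^mh(p_l)\xi_l^m .
\end{equation}
In particular, $p\leq h(p)$. If $\G$ is a nonnegative symmetric tensor of order $m$ and dimension $n$ with row sums $c_1,\ldots,c_n$, diagonal entries included, then for all nonnegative $p,y\in\mathbb{R}^n$,
\begin{equation}\label{sumrows}
\sum_{i\in N}p_iy_i(\G y^d)_i\leq\sum_{i\in N}c_ih(p_i)y_i^m .
\end{equation}
\end{lem}

\begin{proof}
Write $p_l=\kappa_lp_l'$ with $p_l'=\min\{p_l,m\}$ and $\kappa_l=\max\{1,p_l/m\}$, so that $h(p_l)=\kappa_l^me^{p_l'-1}$. If $\bar p$ is the mean of the $p_l'$, then
\[
\frac1m\sum_lp_l\leq\bar p\prod_l\kappa_l\leq e^{\bar p-1}\prod_l\kappa_l=\prod_lh(p_l)^{1/m}.
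\]
Now (\ref{amgm}) follows from the arithmetic--geometric mean inequality. By symmetry, the left side of (\ref{sumrows}) equals
\[
\frac1m\sum_{i_1,\ldots,i_m}g_{i_1\cdots i_m}(p_{i_1}+\cdots+p_{i_m})\,y_{i_1}\cdots y_{i_m}.
\]
Applying (\ref{amgm}) to each term and using the symmetry again gives (\ref{sumrows}).
\end{proof}

\begin{lem}\label{L2}
Let $0<\tau\leq5^{-1/d}$, and put
\[
q=\tau^2,\qquad \mu=\frac{q+3/4}{q+1},\qquad t_0=e^{1/d},\qquad t_1=\frac{d^2}{d^2-1}\,t_0 .
\]
Then
\begin{itemize}
\item[(a)] $\tau t_1<1$;
\item[(b)] $mt-dt_0\geq\mu t^m/e$ for $t_0\leq t\leq t_1$;
\item[(c)] $\dfrac{3d}{4eq}+q^dh(p)t^m\geq pt$ for $t\geq0$ and $0\leq p\leq m/d$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For $d=2$ we have $t_1^d=16e/9<5$. For $d\geq3$ we have $t_1^d\leq e^{1+d/(d^2-1)}\leq e^{11/8}<5$.

(b) With $t=t_0\omega$, the claim is $m\omega-d\geq\mu\omega^m$ for $1\leq\omega\leq d^2/(d^2-1)$. By convexity it is enough to check the endpoints. At $\omega=1$ it reads $1\geq\mu$. At the other endpoint the left side is $1+\eta$, where $\eta=1/(d-1)$. If $d=2$, then $q\leq1/5$, so $\mu\leq19/24$ and $\mu\omega^m\leq152/81<2$. If $d\geq3$, then $\mu\leq7/8$, $\omega^m\leq e^\eta$ and $\eta\leq1/2$. The claim then follows from $(1+\eta)e^{-\eta}\geq\frac32e^{-1/2}>7/8$.

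(c) Apply the arithmetic--geometric mean inequality to $d$ copies of $3/(4eq)$ and one copy of $q^de^{p-1}t^m$. This reduces the claim to
\[(3/(4e))^d\geq(p/m)^me^{1-p}.\]
The right side increases on $[0,m]$, so it is at most $d^{-m}e^{-1/d}$. For $d=2$ the resulting inequality is $e^{3/2}\leq9/2$, which holds since $e^3<20.25$. For $d\geq3$ it is enough that $d\,(3d/(4e))^d\geq1$. This holds for $d=3$ since $9/(4e)>0.8$, and for $d\geq4$ since $3d>4e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We know that $\sigma(\A)\subseteq\Gamma^R(\A)$. Suppose that $z\in E_{D,\tau}(\A)$ is an eigenvalue of $\A$, with eigenvector $x$. We use the notation of Lemma~\ref{L2}.

\medskip\noindent\emph{Step 1. Passing to moduli.}
Put
\[
(c_i,P_i,Q_i)=\begin{cases}
\big(s_i+|z-a_{i\cdots i}|,\ d\tau\beta_i,\ d\tau^{-1}\beta_i\big)&\text{if $i$ has a successor},\\
\big(s_i,\ |z-a_{i\cdots i}|,\ |z-a_{i\cdots i}|\big)&\text{otherwise}.
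\end{cases}
\]
The condition $z\in E_{D,\tau}(\A)$ says that
\begin{align}
c_i&<P_i-\tau^d\alpha_i&&\text{for every }i,\label{cP}\\
c_i&<\tau^{-d}\alpha_i-Q_i&&\text{for every $i$ with a predecessor}.\label{cQ}
\end{align}
Form a tensor $\G$ from the moduli of the entries of $\A$ as follows. For each arc $i\to j$, subtract $\gamma_{ij}$ at all permutations of the position $(i,\ldots,i,j)$. Set $g_{i\cdots i}=|z-a_{i\cdots i}|$ if $i$ has a successor, and $g_{i\cdots i}=0$ otherwise. Different arcs affect different positions, since $m\geq3$. So $\G$ is nonnegative and symmetric, and its row sums are the $c_i$.

For $y\geq0$ define
\[
u_i=\begin{cases}d\beta_iy_i^{d-1}y_j&\text{if }i\to j,\\ |z-a_{i\cdots i}|y_i^d&\text{if $i$ has no successor},\end{cases}
\]
and let $v_i=\alpha_iy_k^d$ if $k\to i$, and $v_i=0$ if $i$ has no predecessor. Take $y=(|x_1|,\ldots,|x_n|)$. In (\ref{eig}), split each entry belonging to an arc $i\to j$ into two parts with the same argument and with moduli $\gamma_{ij}$ and $w_{ij}-\gamma_{ij}$. Then $(\A x^d)_i-zx_i^d=0$ is the sum of a number of modulus $u_i$, a number of modulus $v_i$, and a remainder of modulus at most $(\G y^d)_i$. Hence
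\begin{equation}\label{mod}
|u_i-v_i|\leq(\G y^d)_i,\qquad i\in N.
\end{equation}

Add a small positive constant to every entry of $\G$. The new row sums, which we still call $c_i$, satisfy (\ref{cP}) and (\ref{cQ}), and (\ref{mod}) becomes strict because $y\neq0$. After a small change of $y$ we may therefore assume that (\ref{mod}) holds with $y>0$. By (\ref{sumrows}), every choice of multipliers $p_i\geq0$ satisfies
\begin{equation}\label{R}
\sum_{i\in N}R_i\leq0,\qquad\text{where }R_i=p_iy_i|u_i-v_i|-c_ih_iy_i^m,\quad h_i=h(p_i).
\end{equation}
We shall construct multipliers that violate (\ref{R}).

\medskip\noindent\emph{Step 2. The multipliers.}
For an arc $i\to j$ put $t_{ij}=y_j/(\tau y_i)$, and call the arc \emph{steep} if $t_{ij}<t_1$. By Lemma~\ref{L2}(a), $y_j<y_i$ along a steep arc. So the steep arcs contain no cycle, and they form vertex-disjoint paths. On each maximal path of steep arcs, mark the first, third, fifth, \ldots\ arc. If $i\to j$ is marked, we say that $j$ has type II when $t_{ij}\leq t_0$, and type III when $t_{ij}>t_0$. All other vertices have type I.

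Two consecutive arcs are never both marked, so every arc has an end of type I. An unmarked steep arc follows a marked one, so an arc with both ends of type I is not steep.

If $i$ has type I and $i\to j$, put
\[
p_i=\begin{cases}0,&t_{ij}<1/e,\\ 1+\ln t_{ij},&1/e\leq t_{ij}\leq t_0,\\ m/d,&t_{ij}>t_0.\end{cases}
\]
If $i$ has type I and no successor, put $p_i=1$. Thus $0\leq p_i\leq m/d$ at every vertex of type I. If $j$ has type II and $i\to j$, put
\[
p_j=\begin{cases}m/(et_{ij}),&t_{ij}<1/e,\\ 1-d\ln t_{ij},&1/e\leq t_{ij}\leq t_0.\end{cases}
\]
If $j$ has type III, put $p_j=0$.

\medskip\noindent\emph{Step 3. Splitting each row between its two arcs.}
We claim that $R_i>X_i+Y_i$, where
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
\text{type of }i&X_i&Y_i\\ \hline
\text{I}&p_iy_iu_i-P_ih_iy_i^m&\tau^d\alpha_ih_iy_i^m-p_iy_iv_i\\
\text{II}&Q_ih_iy_i^m-p_iy_iu_i&p_iy_iv_i-\tau^{-d}\alpha_ih_iy_i^m\\
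\text{III}&\frac{3}{4e}\,d\tau^{-1}\beta_iy_i^m&-\frac{\mu}{e}\,\tau^{-d}\alpha_iy_i^m
\end{array}
\]
For types I and II this is immediate from (\ref{cP}) and (\ref{cQ}), respectively. For type III we have $R_i=-c_iy_i^m/e$, so by (\ref{cQ}) it is enough to show that
\[c_i+\tfrac34d\tau^{-1}\beta_i\leq\mu(c_i+Q_i).\]
If $i$ has a successor, the left side is $c_i+\frac34Q_i$, and the inequality follows from $c_i<P_i=qQ_i$ and the definition of $\mu$. If not, then $\beta_i=0$, and it follows from $c_i<P_i=Q_i$ and $\mu>1/2$.

If $i$ has no predecessor, then $Y_i=0$. If $i$ has no successor, then $y_iu_i=P_iy_i^m=Q_iy_i^m$. In that case $X_i=0$ for types I and III, and $X_i=Q_iy_i^m(h_i-p_i)\geq0$ for type II. Consequently
\begin{equation}\label{arcs}
\sum_{i\in N}R_i>\sum_{i\to j}(X_i+Y_j).
\end{equation}

\medskip\noindent\emph{Step 4. The contribution of an arc.}
Fix an arc $i\to j$, and put $t=t_{ij}$, $M=\tau\gamma_{ij}y_i^m$ and $W=(X_i+Y_j)/M$. We have
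\begin{gather*}
y_iu_i=dtM,\qquad P_iy_i^m=dM,\qquad Q_iy_i^m=dM/q,\\
y_jv_j=tM,\qquad \tau^d\alpha_jy_j^m=q^dt^mM,\qquad \tau^{-d}\alpha_jy_j^m=t^mM.
\end{gather*}
There are five possibilities for the types of $(i,j)$.

\emph{Types} (I, II). Here $t\leq t_0$ and $W=d(p_it-h_i)+p_jt-h_jt^m$. If $t\geq1/e$, then $h_i=t$ and $h_j=t^{-d}$, so $W=dt\ln t-dt\ln t=0$. If $t<1/e$, then $h_i=1/e$ and $h_j=t^{-m}/e$, so $W=(-d+m-1)/e=0$.

\emph{Types} (I, III). Here $t_0<t<t_1$, $p_i=m/d$ and $h_i=t_0$. So $W=mt-dt_0-\mu t^m/e\geq0$ by Lemma~\ref{L2}(b).

\emph{Types} (I, I). Here $t\geq t_1$, $p_i=m/d$, $h_i=t_0$ and $p_j\leq m/d$. So
\[W=mt-dt_0+q^dh_jt^m-p_jt\geq\frac{d^2-1}{d}\,t-dt_0\geq0 .\]

\emph{Types} (II, I). Here $W=dh_i/q+q^dh_jt^m-(dp_i+p_j)t$. This is nonnegative by (\ref{amgm}), applied to $d$ copies of the pair $(p_i,q^{-1/m})$ and one copy of the pair $(p_j,q^{d/m}t)$.

\emph{Types} (III, I). Here $W=3d/(4eq)+q^dh_jt^m-p_jt\geq0$ by Lemma~\ref{L2}(c).

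Thus $W\geq0$ for every arc, and (\ref{arcs}) contradicts (\ref{R}). This proves that $\sigma(\A)\subseteq\Upsilon(\A)$.

\medskip
Finally, let $i\to j$ be an arc of $D$ and let $z\in E_{D,\tau}(\A)$. Then $|z-a_{i\cdots i}|<d\tau\gamma_{ij}$ and $|z-a_{j\cdots j}|<\tau^{-d}\gamma_{ij}$. If some $x>0$ satisfied (\ref{mgs}), then row $i$ would give $x_j<\tau x_i$, and row $j$ would give $x_j>\tau x_i$. Hence $z\in\Gamma^R(\A)$.
\end{proof}

\begin{rmk}
No search over digraphs is needed, because a point $z\in E_{D,\tau}(\A)$ determines the arcs of $D$. Compare the number $|z-a_{i\cdots i}|$ with the numbers $dw_{ik}$, $k\neq i$. We have $dw_{ik}\leq s_i$ unless $i\to k$. So by (\ref{cP}), if $i\to j$, then $dw_{ij}$ is strictly the largest of these $n$ numbers. If $i$ has no successor, then $|z-a_{i\cdots i}|$ is strictly the largest.

Note also that $E_{D,\tau}(\A)$ is itself free of eigenvalues, whereas $\Delta_{ij}$ may only be removed from $\Gamma_i$. For instance, let $n=2$, let $a_{1\cdots12}$ and its permutations equal $1$, and let all other entries vanish. Then $\Delta_{12}$ contains the eigenvalue $0$, which has the eigenvector $(0,1)^T$.
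\end{rmk}

For a system of cycles with equal weights, we choose $\tau$ so that the two radii at each vertex agree. The function $\cosh d\theta-d\cosh\theta$ increases strictly from $1-d$ to $\infty$ on $[0,\infty)$. Let $\theta_m$ be its zero, and put
\[
\tau_m=e^{-\theta_m},\qquad \rho_m=\sinh d\theta_m-d\sinh\theta_m>0 .
\]
Then
\begin{equation}\label{rho}
d\tau_m-\tau_m^d=\tau_m^{-d}-d\tau_m^{-1}=\rho_m .
\end{equation}
From $2\cosh\theta_3=1+\sqrt3$ and $\cosh^2\theta_4=3/2$ we get $\rho_3=\sqrt{2\sqrt3-3}$ and $\rho_4=\sqrt2$. Since $e^{d\theta_m}\leq2de^{\theta_m}$, we have $\theta_m\to0$ as $m\to\infty$. Therefore $e^{d\theta_m}\sim2d$, and (\ref{rho}) gives $\rho_m=m-1-\ln(2m)+o(1)$.

\begin{corollary}\label{cyc}
Let $\A\in\C^{[m,n]}$ be symmetric with $m\geq3$. Let $\pi$ be a permutation of $N$ without fixed points, and let $b=\min_i|a_{\pi(i)i\cdots i}|$. Then the set
\[
\bigcap_{j\in N}\big\{z\in\C:|z-a_{j\cdots j}|<(m+\rho_m)\,b-r_j\big\}
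\]
is contained in $\Gamma^R(\A)$ and contains no eigenvalue of $\A$.
\end{corollary}

\begin{proof}
We may assume that $b>0$. We have $\cosh d\theta_m=d\cosh\theta_m>13/5=\cosh(\ln5)$; this is clear for $d\geq3$, and the value for $d=2$ is $1+\sqrt3$. Hence $\tau_m<5^{-1/d}$. Let $D$ have the arcs $i\to\pi(i)$, all of weight $b$. Then $s_j=r_j-mb$, and by (\ref{rho}) the set in question is $E_{D,\tau_m}(\A)$.
\end{proof}

Taking $z=0$ gives a condition for nonsingularity. Geometrically, it is a condition for the projective hypersurface $\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}=0$ to be smooth. For the distance from a real form to the singular forms in the Bombieri norm, see \cite{Ra}.

\begin{corollary}\label{det}
Let $\A$, $\pi$ and $b$ be as in Corollary~\ref{cyc}. If
\[|a_{j\cdots j}|+r_j<(m+\rho_m)\,b\qquad\text{for all }j\in N,\]
then $\det(\A)\neq0$.
\end{corollary}

\begin{rmk}
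Consider the symmetric tensor $\A\in\C^{[4,3]}$ with
\[
a_{1111}=1,\quad a_{2222}=-1,\quad a_{1112}=a_{2223}=a_{3331}=10,\quad a_{1123}=1,
\]
in which all entries not obtained from these by permuting indices are zero. Here $r_1=46$ and $r_2=r_3=43$, so all the sets $\Delta_{ij}$ and $\Lambda_{ij}$ are empty. Apply Corollary~\ref{cyc} with $\pi=(1\,2\,3)$ and $b=10$. The first of the three disks lies in the other two. Hence there is no eigenvalue in the disk
\[|z-1|<10\sqrt2-6\approx8.14,\]
although it contains the centers of all three Ger\v{s}gorin disks. In particular, $\det(\A)\neq0$.
\end{rmk}

\section{Exclusion sets for cycle tensors}\label{s4}

Let $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)\in\C^n$ with $|\varepsilon_i|=1$, and take indices modulo $n$. The \emph{cycle tensor} $\Cy_\varepsilon\in\C^{[m,n]}$ has the entry $\varepsilon_i$ at every permutation of the position $(i,\ldots,i,i+1)$, and zeros elsewhere. For this tensor, (\ref{eig}) reads
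\begin{equation}\label{ceig}
d\varepsilon_ix_i^{d-1}x_{i+1}+\varepsilon_{i-1}x_{i-1}^d=\lambda x_i^d,\qquad i\in N.
\end{equation}
Its Ger\v{s}gorin set is the disk $|z|\leq m$, and so is its minimal Ger\v{s}gorin set. Indeed, with $v_i=x_{i+1}/x_i$, the inequalities (\ref{mgs}) imply $n|z|>\sum_i(dv_i+v_i^{-d})\geq nm$. Corollary~\ref{cyc} excludes the disk $|z|<\rho_m$, whose share of the area tends to $1$ as $m\to\infty$. In even dimension nothing more can be excluded unless the arguments of the entries are used.

\begin{thm}\label{sharp}
Let $m\geq3$ and let $n$ be even. Then
\[
\bigcup_\varepsilon\sigma(\Cy_\varepsilon)=\{z\in\C:\rho_m\leq|z|\leq m\}.
\]
In particular, for such $m$ and $n$ the constant $m+\rho_m$ in Corollaries~\ref{cyc} and~\ref{det} cannot be increased.
\end{thm}

\begin{proof}
We have just seen that the union lies in the annulus. It is invariant under rotations about $0$, so it remains to attain every modulus in $[\rho_m,m]$. Take $x=(1,t,1,t,\ldots)$ and $\varepsilon=(1,\eta,1,\eta,\ldots)$, with $t\in\C$ and $0<|t|\leq1$. Then (\ref{ceig}) becomes
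\[dt+\eta t^d=\lambda,\qquad d\eta t^{d-1}+1=\lambda t^d,\]
and the solution of this system is
\[
\eta=\frac{dt^m-1}{t^{d-1}(d-t^m)},\qquad\lambda=\frac{(d^2-1)t}{d-t^m}.
\]
We need $|\eta|=1$. This holds whenever $|t|=1$, and for these $t$ the modulus $|\lambda|$ takes every value in $[d-1,m]$.

Now let $|t|=\xi=e^{-\theta}$ with $0<\theta\leq\theta_m$, and let $c=\cos(\arg t^m)$. The quantity
\[\Phi(\xi,c)=|dt^m-1|^2-\xi^{2d-2}|d-t^m|^2\]
is affine in $c$, with slope $-2d\xi^m(1-\xi^{2d-2})<0$. We have
\begin{align*}
(d\xi^m+1)-\xi^{d-1}(d+\xi^m)&=2\xi^d(\sinh d\theta-d\sinh\theta)>0,\\
(1-d\xi^m)-\xi^{d-1}(d-\xi^m)&=2\xi^d(\cosh d\theta-d\cosh\theta)\leq0,\\
(d\xi^m-1)-\xi^{d-1}(d-\xi^m)&=-2\xi^d(\sinh d\theta+d\sinh\theta)<0.
\end{align*}
Hence $\Phi(\xi,-1)>0\geq\Phi(\xi,1)$. So $\Phi(\xi,\cdot)$ has a unique zero $c(\xi)\in[-1,1]$, which depends continuously on $\xi\in[\tau_m,1)$, and $c(\tau_m)=1$. With $c=c(\xi)$ we have $|\eta|=1$, and $|\lambda|$ is a continuous function of $\xi$. At $t=\tau_m$ we get $\eta=-1$ and $\lambda=\rho_m$. Moreover, $|\lambda|\geq d\xi-\xi^d$, and this bound tends to $d-1$ as $\xi\to1$. Thus every modulus in $[\rho_m,d-1)$ is attained as well.

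For $\varepsilon=(1,-1,1,-1,\ldots)$ we have $b=1$ and $r_j=m$, and $\rho_m$ is an eigenvalue. So Corollary~\ref{cyc} fails with any larger constant, even for real tensors. Subtracting $\rho_m$ from the diagonal entries shows the same for Corollary~\ref{det}.
\end{proof}

We finish by determining what can be excluded, uniformly in $n$, when all $\varepsilon_i$ are known to be $1$. Denote this tensor by $\Cy^{(n)}$. Its analogue of order two is the adjacency matrix of the $n$-cycle, and the eigenvalues of these matrices are dense in $[-2,2]$. For $m\geq3$ the answer is given by the rational maps
\[f_\lambda(v)=\frac{\lambda-v^{-d}}{d},\qquad\lambda\in\C,\]
which have degree $d\geq2$.

We recall two facts about a holomorphic family of rational maps of degree at least two with parameter $\lambda\in\C$. A periodic orbit is \emph{indifferent} if its multiplier has modulus one. It is \emph{persistently indifferent} if it continues holomorphically to nearby parameters with a constant multiplier of modulus one. First, a parameter lies outside the \emph{bifurcation locus} if and only if it has a neighborhood in which every indifferent orbit is persistently indifferent. This is due to Ma\~n\'e, Sad and Sullivan and to Lyubich; see \cite[Theorem 4.2]{Mc1}. Second, a nonempty bifurcation locus has Hausdorff dimension two \cite{Mc2}. For the family $v^2+\lambda$, the bifurcation locus is the boundary of the Mandelbrot set.

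\begin{thm}\label{bif}
Let $m\geq3$ and $\Pi=\bigcup_{n\geq2}\sigma(\Cy^{(n)})$. Then $\lambda\in\Pi$ if and only if $f_\lambda$ has a periodic orbit whose multiplier is a root of unity. Furthermore, the closure of $\Pi$ is the bifurcation locus $B$ of the family $f_\lambda$, and it has Hausdorff dimension two.
\end{thm}

\begin{proof}
If $x_i=0$ in (\ref{ceig}), then $x_{i-1}=0$. So an eigenvector has no zero component. With $v_i=x_{i+1}/x_i$, the system (\ref{ceig}) for $\Cy^{(n)}$ is therefore equivalent to
\[v_i=f_\lambda(v_{i-1})\quad(i\in N),\qquad v_1\cdots v_n=1 .\]
Since $f_\lambda'(v)=v^{-m}$, the $n$th iterate of $f_\lambda$ fixes $v_1$ with derivative $1$. So the orbit of $v_1$ is periodic and its multiplier is a root of unity. Conversely, an orbit with such a multiplier avoids the critical points $0$ and $\infty$, and the product of its points is a root of unity. Running through it a suitable number of times gives a solution $v_1,\ldots,v_n$ with $n\geq2$. This proves the first assertion.

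Each spectrum is finite, so $\Pi$ is countable. Hence an orbit whose multiplier is a root of unity is never persistently indifferent, and $\Pi\subseteq B$. Conversely, every neighborhood of a point of $B$ contains a parameter $\lambda_1$ with an orbit that is indifferent but not persistently so. If its multiplier is $1$, then $\lambda_1\in\Pi$. Otherwise the orbit continues holomorphically by the implicit function theorem, and its multiplier is a nonconstant holomorphic function of $\lambda$. By the open mapping theorem, the multiplier is a root of unity at parameters arbitrarily close to $\lambda_1$. Since $B$ is closed, it is the closure of $\Pi$. Finally, $B$ is nonempty, because $m$ is an eigenvalue of $\Cy^{(n)}$ with eigenvector $(1,\ldots,1)^T$.
\end{proof}

Thus $\C\setminus B$ is the largest open set that can be excluded for $\Cy^{(n)}$ in all dimensions at once.

\section{Conclusions}

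For a symmetric tensor of order $m\geq3$, the sets of \cite{LLLL} satisfy $\Omega(\A)=\Gamma(\A)$ and $\Theta(\A)=\K(\A)$. Every inclusion set for general tensors that is built from the diagonal entries and the moduli then contains $\Gamma^R(\A)$. Using the symmetry, we have obtained a set $\Upsilon(\A)$ with
\[\sigma(\A)\subseteq\Upsilon(\A)\subseteq\Gamma^R(\A)\subseteq\Omega(\A)\cap\Theta(\A).\]
For cycle tensors of even dimension, $\Upsilon$ is exactly the set of eigenvalues of the equimodular symmetric tensors, and the constant $m+\rho_m$ is optimal. We do not claim that $\Upsilon(\A)$ is optimal for every symmetric tensor. In particular, we have not determined the best constant for a single cycle of odd length.

\end{document}
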